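# Landscape analysis for shallow neural networks: A short proof of the classification of critical points for cubic activation and affine target functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibragimov, Mukhammadiev, and Salimova recently classified the critical points of the true squared loss of shallow networks with cubic activation, arbitrary width, and a non-constant affine target function. We give a short, self-contained proof of their full theorem. It rests on writing the loss as the sum of a square, a multiple of the discriminant of the derivative of the realization, and an indefinite quadratic polynomial in two variables. The discriminant vanishes at critical points of positive loss, so these points can be found from linear equations. It is non-negative near the candidates for non-global local minima, which gives their minimality for all widths at once. No Hessian of the network loss and no computer algebra are needed. We also reprove the accompanying criterion for the existence of global minima for arbitrary monomial activations.

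**Contents.** 1 Introduction · 2 Explicit formulas for the loss function · 3 Global minima for monomial activations · 4 Determination of the critical points in the cubic case · 5 Classification of the critical points in the cubic case

## 1 Introduction

Training an artificial neural network means minimizing a non-convex function, and the critical points of this function are the places where gradient methods may stall. They can rarely be listed completely. *Polynomial neural networks* (PNNs), whose activation is a monomial, are natural candidates for such a list, because their loss is a polynomial in the parameters.

Several mechanisms that govern the type of a critical point are known. Fukumizu and Amari [4] showed that splitting a neuron at a local minimum can produce both local minima and saddle points. Ding, Li, and Sun [3] describe the outcome in terms of the signs of the copies, and Huang et al. [6] carry out a related analysis for ReLU networks. Haeffele and Vidal [5] showed for regularized homogeneous models that a local minimum with a zero neuron is global. Arjevani et al. [1] study shallow PNNs through symmetric tensors.

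For the true loss with an affine target function, Cheridito, Jentzen, and Rossmannek [2] classified all critical points for the ReLU, leaky ReLU, and quadratic activations. Ibragimov, Mukhammadiev, and Salimova [7] settled the cubic activation, where non-global local minima occur at every width. Theirs is the only proof we know of. In this article we give a simpler one. Both theorems below are due to [7], and our proofs invoke no result from the works just cited.

### 1.1 Complementary result: Existence of global minima

Let $d,h\in\mathbb N$ and $\alpha<\beta$, and let $f\colon\mathbb R\to\mathbb R$ be affine with $\kappa=f'(0)\ne0$. For $\theta=(w_1,\dots,w_h,b_1,\dots,b_h,v_1,\dots,v_h,c)\in\mathbb R^{3h+1}$ define the realization and the loss by

$$
\mathcal N^\theta(x)=c+\sum_{i=1}^h v_i(w_ix+b_i)^d,\qquad \mathcal L(\theta)=\int_\alpha^\beta|\mathcal N^\theta(x)-f(x)|^2\,dx .
$$

Neuron $i$ is *active* if $w_i\neq0$ and *visible* if $v_i\ne0$. The *pivot* of an active neuron is $q_i=-b_i/w_i$.

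**Theorem 1.1** ([7, Theorem 1.1]).

1. *$\mathcal L$ is a polynomial with infimum $0$.*
2. *$\mathcal L$ has a zero if and only if $h\ge d$.*
3. *If $\mathcal L(\theta)=0$, then $\nabla\mathcal L(\theta)=0$ and the active visible neurons of $\theta$ have at least $d$ distinct pivots.*
4. *If $h<d$, then every sequence along which $\mathcal L$ tends to $0$ tends to infinity in norm.*

### 1.2 Main result: Classification of critical points in the cubic case

Let $d=3$ and $m=(\alpha+\beta)/2$. For $j\in\{-1,0,1\}$ put

$$
p_j=m+\frac{j(\beta-\alpha)}{2\sqrt7},\qquad
g_j(x)=f(m)+\frac{2j(\beta-\alpha)\kappa}{5\sqrt7}+\frac{28\kappa\,(x-p_j)^3}{5(1+|j|)(\beta-\alpha)^2}.
$$

We call $\theta$ *trivial* if $c=f(m)$ and $w_i=v_ib_i=0$ for all $i$. We call $\theta$ *aligned at $p$* if every active neuron has pivot $p$ and every other neuron satisfies $v_ib_i=0$.

**Theorem 1.2** ([7, Theorem 1.2]). *Let $d=3$, $\theta\in\mathbb R^{3h+1}$, and $\eta=\#\{i\colon\kappa v_iw_i\ge0\}$.*

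1. *$\mathcal L$ is a polynomial without local maximum points.*
2. *The following are equivalent:*
   - *(a) $\theta$ is a global minimum point with $\mathcal L(\theta)=0$.*
   - *(b) $\theta$ is critical and its active neurons have at least two distinct pivots.*
   - *(c) $\theta$ is critical and its active visible neurons have at least three distinct pivots.*
3. *$\theta$ is a non-global local minimum point if and only if $\mathcal N^\theta=g_0$ and $\eta=1$.*
4. *$\theta$ is a saddle point if and only if it is trivial or there is $j\in\{-1,0,1\}$ such that $\theta$ is aligned at $p_j$, $\mathcal N^\theta=g_j$, and $(j,\eta)\ne(0,1)$.*

In [7] the second alternative in item 4 is written as the vanishing of a product over $j$ and of a sum. We have spelled this condition out in words.

The new ingredient is the discriminant $\Delta$ of the quadratic $(\mathcal N^\theta)'$. Lemma 2.4 writes the normalized loss as $E^2+\frac45\Delta+Q(A,C)$, where $E,A,C$ are coefficients of the realization and $Q$ is quadratic. The table compares the resulting proof with the original.

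| Step | In [7] | Here |
|---|---|---|
| Finding $g_{-1},g_0,g_1$ | nonlinear system in three unknowns (Lemma 4.6) | linear equations |
| $g_{\pm1}$ gives saddles | expansion along a tailored curve (Lemma 5.2) | $Q$ is indefinite |
| Vanishing neurons give saddles | separate curves for each case (Lemmas 5.1, 5.3) | one density argument |
| Two slopes of the target's sign give a saddle | Hessian minors (Lemmas 2.3, 5.4) | identity (4.2) |
| Local minimality | chain of seven statements (5.6–5.12) | $(\mathcal N^\theta)'$ has a real zero, so $\Delta\ge0$ |

From [7] we keep the terminology, the use of an affine normalization, the orthogonality relations behind Lemma 4.1, and the minimizing sequence and coefficient comparison in Section 3. An expansion of the loss around $g_0$, without the discriminant, is [7, Lemma 5.11]. A relative of Lemma 4.1 for binary forms appears in [1]. The two perturbations in Lemma 5.1 are instances of known ideas: reviving a zero neuron [5, 6] and separating two copies of a neuron [3, 4]. The sign pattern $\eta=1$ also occurs in [3, Theorem 1] and in [6].

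### 1.3 Structure of the article

Section 2 normalizes the problem and computes the loss and its gradient. Section 3 proves Theorem 1.1. Section 4 lists the critical points of positive loss, and Section 5 decides their types and proves Theorem 1.2.

### 1.4 Notation and terminology

Local extrema need not be strict. A *saddle point* is a critical point that is neither a local minimum point nor a local maximum point. We write $x$ also for the identity function, and $\ell_i=w_ix+b_i$. The *slope* of neuron $i$ is $s_i=v_iw_i^d$, so an active neuron contributes $s_i(x-q_i)^d$ to the realization. Neuron $i$ *vanishes* if $v_i\ell_i^d$ is the zero polynomial. For polynomials $P,R$ we put

$$
\langle P,R\rangle=\tfrac12\int_{-1}^1P(x)R(x)\,dx,\qquad \|P\|^2=\langle P,P\rangle .
$$

## 2 Explicit formulas for the loss function

In this section we pass to a symmetric interval, on which even and odd polynomials are orthogonal. We then record the gradient in Lemma 2.3 and the main identity in Lemma 2.4.

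### 2.1 Reduction to a canonical setting

**Setting 2.1.** Let $[\alpha,\beta]=[-1,1]$ and $f(x)=x$. Write $r=\mathcal N^\theta-x$ for the residual and $L(\theta)=\|r\|^2=\frac12\mathcal L(\theta)$.

In this setting, for $d=3$, the number $\eta$ counts the non-negative slopes, and

$$
p_j=\tfrac j{\sqrt7},\qquad g_0=\tfrac75x^3,\qquad g_{\pm1}=\tfrac45p_{\pm1}+\tfrac7{10}(x-p_{\pm1})^3. \tag{2.1}
$$

**Lemma 2.2 (Normalization).** *It suffices to prove Theorems 1.1 and 1.2 for $L$ in Setting 2.1.*

*Proof of Lemma 2.2.* Let $m=(\alpha+\beta)/2$ and $\rho=(\beta-\alpha)/2$. The affine bijection $\theta\mapsto\tilde\theta$ given by

$$
\tilde w_i=\rho w_i,\qquad \tilde b_i=b_i+mw_i,\qquad \tilde v_i=\frac{v_i}{\kappa\rho},\qquad \tilde c=\frac{c-f(m)}{\kappa\rho}
$$

satisfies $\mathcal N^\theta(m+\rho x)=f(m)+\kappa\rho\,\mathcal N^{\tilde\theta}(x)$. Hence $\mathcal L(\theta)=2\kappa^2\rho^3L(\tilde\theta)$. The bijection preserves activity, visibility, triviality, $\eta$, and the condition $w_i=v_ib_i=0$. It sends a pivot $q$ to $(q-m)/\rho$, and it turns the $p_j$ and $g_j$ of Subsection 1.2 into those of (2.1). ∎

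Setting 2.1 is assumed from now on.

### 2.2 The gradient and the discriminant form of the loss function

**Lemma 2.3 (Gradient).** *$L$ is a polynomial without local maximum points. For $d=3$, a point $\theta$ is critical if and only if*

$$
r\perp 1,\ \ \ell_i^3,\ \ v_i\ell_i^2,\ \ v_ix\ell_i^2\qquad\text{for all } i. \tag{2.2}
$$

*Proof of Lemma 2.3.* The coefficients of $r$ are polynomials in $\theta$, so $L$ is a polynomial. It is strictly convex in $c$, which excludes local maxima. Up to non-zero constant factors, the functions in (2.2) are the derivatives of $r$ with respect to $c,v_i,b_i,w_i$. ∎

**Lemma 2.4 (Discriminant form).** *Write a polynomial of degree at most three as*

$$
P=Ax^3+B(3x^2-1)+3Cx+E,
$$

*so that $P'=3(Ax^2+2Bx+C)$, and put $\Delta=B^2-AC$. Then*

$$
\|P-x\|^2=E^2+\tfrac45\Delta+Q(A,C),\qquad Q(A,C)=\tfrac4{75}+\tfrac17\big(A-\tfrac75\big)^2+2(A-1)C+3C^2. \tag{2.3}
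$$

*Proof of Lemma 2.4.* The polynomials $1$, $3x^2-1$, and $Ax^3+(3C-1)x$ are pairwise orthogonal. Since $\langle1,x^{2k}\rangle=1/(2k+1)$, we get

$$
\|P-x\|^2=E^2+\tfrac45B^2+\tfrac17A^2+\tfrac25A(3C-1)+\tfrac13(3C-1)^2 .
$$

Substitute $B^2=\Delta+AC$. The terms other than $E^2+\frac45\Delta$ then add up to $\frac17A^2+2AC+3C^2-\frac25A-2C+\frac13=Q(A,C)$. ∎

For $d=3$ we use $A,B,C,E,\Delta$ for the quantities attached to $P=\mathcal N^\theta$. In particular, $A=\sum_is_i$.

## 3 Global minima for monomial activations

In this section $d$ is arbitrary. The proof of Theorem 1.2 will need only items 1 and 3 of Theorem 1.1.

*Proof of Theorem 1.1.* The function $((1+tx)^d-1)/(dt)$ is realized with one neuron and tends to $x$ uniformly on $[-1,1]$ as $t\to0$. Together with Lemma 2.3 this gives item 1.

Let $L(\theta)=0$. Then $\theta$ is a minimum point, hence critical, and

$$
x=\text{const}+\sum_{k=1}^na_k(x-z_k)^d,
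$$

where $z_1,\dots,z_n$ are the distinct pivots of the active visible neurons. Comparing the coefficients of $x^d,\dots,x$ shows that $\sum_ka_kz_k^j$ is zero for $0\le j<d-1$ and non-zero for $j=d-1$. Thus $\sum_ka_kR(z_k)\ne0$ for every monic polynomial $R$ of degree $d-1$. No such $R$ can therefore vanish at all the $z_k$, so $n\ge d$. This proves item 3 and the necessity in item 2.

The $(d-1)$-fold forward difference of $x^d$ has degree one and is a linear combination of $x^d,(x+1)^d,\dots,(x+d-1)^d$. So $d$ neurons suffice to realize $x$, which completes item 2. Item 4 follows because a bounded subsequence would accumulate at a zero of $L$. ∎

## 4 Determination of the critical points in the cubic case

From now on $d=3$. Lemma 4.1 shows that a critical point of positive loss has at most one distinct pivot. Lemma 4.2 then reads off the possible realizations from (2.3), and Proposition 4.3 collects the result.

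### 4.1 Coincidence of the pivots

**Lemma 4.1 (One pivot).** *Let $\theta$ be critical with $L(\theta)>0$. Then*

$$
\langle r,x\rangle=-L(\theta)\neq0. \tag{4.1}
$$

*Moreover, either $\theta$ is trivial, or $A\neq0$ and $\theta$ is aligned at a point $p$ which satisfies*

$$
\langle r,(x-q)^3\rangle=-3L(\theta)(q-p)^2\qquad\text{for all }q\in\mathbb R. \tag{4.2}
$$

*Proof of Lemma 4.1.* By (2.2), $r$ is orthogonal to $\mathcal N^\theta=r+x$, which is (4.1). If $w_i=0$, then (2.2) gives $v_ib_i^2\langle r,x\rangle=0$, so $v_ib_i=0$.

Suppose that $\mathcal N^\theta$ is constant. Then $r\perp1$ forces $\mathcal N^\theta=0$ and $r=-x$. Hence $0=\langle x,\ell_i^3\rangle=w_i(\frac15w_i^2+b_i^2)$ for all $i$. So all $w_i$ are zero, and $\theta$ is trivial.

Otherwise some neuron is active and visible. If $p$ is its pivot, (2.2) gives $r\perp1,(x-p)^2,(x-p)^3$. Expanding $(x-q)^3$ in powers of $x-p$ therefore yields $\langle r,(x-q)^3\rangle=3(q-p)^2\langle r,x\rangle$, which is (4.2). By (2.2), the left side is zero whenever $q$ is a pivot. Thus $\theta$ is aligned at $p$. Finally, $A\ne0$ because $\mathcal N^\theta=c+A(x-p)^3$ is not constant. ∎

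### 4.2 Realization functions at critical points

**Lemma 4.2 (Three cubics).** *Let $\theta$ be aligned at $p$ with $A\ne0$. Then $\theta$ is critical if and only if $p=p_j$ and $\mathcal N^\theta=g_j$ for some $j\in\{-1,0,1\}$. If $p\neq0$, then $\theta$ is not a local minimum point.*

*Proof of Lemma 4.2.* We have $\mathcal N^\theta=c+A(x-p)^3$. Some neuron is active and visible, so the functions in (2.2) span the same space as $1,(x-p)^2,(x-p)^3$. Since $A\neq0$, it follows that $\theta$ is critical if and only if $(c,A,p)$ is a critical point of

$$
F(c,A,p)=\|c+A(x-p)^3-x\|^2 .
$$

The polynomial $c+A(x-p)^3$ has $B=-Ap$, $C=Ap^2$, $\Delta=0$, and $E=c-p(A+C)$. Using $E$ as a coordinate in place of $c$, we obtain from (2.3) that

$$
F=E^2+Q(A,Ap^2).
$$

If $p=0$, the derivative in $p$ is zero. The other two derivatives vanish exactly when $E=0$ and $A=\frac75$, that is, when $\mathcal N^\theta=g_0$.

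If $p\ne0$, then $\partial C/\partial p=2Ap\ne0$. So $(E,A,C)$ are local coordinates, in which $F=E^2+Q(A,C)$. The equations for a critical point are

$$
E=0,\qquad A+7C=\tfrac75,\qquad A+3C=1 .
$$

Their solution is $E=0$, $A=\frac7{10}$, $C=\frac1{10}$. Equivalently, $A=\frac7{10}$, $p^2=\frac17$, and $c=\frac45p$, which are the cases $j=\pm1$ of (2.1).

The quadratic part $\frac17A^2+2AC+3C^2$ of $Q$ is indefinite, since $\frac37<1$. Hence $F$ has no local minimum with $Ap\neq0$. Every small change of $(c,A,p)$ is induced by a small change of $\theta$: adjust $c$ and the outer weight of one active neuron, and shift all pivots together. So $\theta$ is not a local minimum point if $p\ne0$. ∎

**Proposition 4.3 (Critical points of positive loss).** *A point $\theta$ is critical with $L(\theta)>0$ if and only if it is trivial or, for some $j\in\{-1,0,1\}$, it is aligned at $p_j$ with $\mathcal N^\theta=g_j$.*

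*Proof of Proposition 4.3.* At a trivial point $r=-x$ and all functions in (2.2) are constant, so the point is critical. None of $0,g_{-1},g_0,g_1$ equals $x$, so all listed points have positive loss. Lemmas 4.1 and 4.2 give the rest. ∎

## 5 Classification of the critical points in the cubic case

It remains to find the local minima of positive loss. We show that the conditions $\mathcal N^\theta=g_0$ and $\eta=1$ are necessary in Lemma 5.1 and sufficient in Lemma 5.2.

### 5.1 Saddle points via two perturbations

**Lemma 5.1 (Necessity).** *If $\theta$ is a local minimum point with $L(\theta)>0$, then $\mathcal N^\theta=g_0$ and $\eta=1$.*

*Proof of Lemma 5.1.* The point $\theta$ is critical, so Lemma 4.1 applies. Adding a polynomial $D$ to the realization changes the loss by

$$
2\langle r,D\rangle+\|D\|^2. \tag{5.1}
$$

*No neuron vanishes.* For $\ell=wx+b$, the quantity $\langle r,\ell^3\rangle$ is a polynomial in $(w,b)$. Its $wb^2$-coefficient $3\langle r,x\rangle$ is non-zero by (4.1), so $\langle r,\ell^3\rangle\ne0$ for a dense set of $\ell$. For such $\ell$, adding $t\ell^3$ lowers the loss for all small $t$ of the appropriate sign, by (5.1).

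If neuron $i$ vanished, an arbitrarily small change of $\theta$ would add such a term. Indeed, if $v_i=0$, take $\ell$ close to $\ell_i$ and replace $(v_i,\ell_i)$ by $(t,\ell)$. If $v_i\ne0$, then $\ell_i=0$, and we replace $\ell_i$ by $(t/v_i)^{1/3}\ell$. Either change contradicts local minimality.

Consequently $\theta$ is not trivial. By Lemmas 4.1 and 4.2, it is aligned at $0$ and $\mathcal N^\theta=g_0$. Since no neuron vanishes, all neurons are active and visible, so all slopes are non-zero.

*At most one slope is positive.* Suppose that, say, $s_1,s_2>0$. By changing $b_1$ and $b_2$, move the two pivots from $0$ to $t/s_1$ and $-t/s_2$. This adds

$$
D=s_1(x-t/s_1)^3+s_2(x+t/s_2)^3-(s_1+s_2)x^3
$$

to the realization. The terms linear in $t$ cancel, so $\|D\|^2=O(t^4)$. By (4.2) and (5.1), the loss changes by

$$
-6L(\theta)\big(s_1^{-1}+s_2^{-1}\big)t^2+O(t^4).
$$

This is negative for small $t\neq0$, a contradiction.

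The slopes add up to $\frac75$, so exactly one is positive and the others are negative. Thus $\eta=1$. ∎

### 5.2 Non-global local minima via the discriminant

**Lemma 5.2 (Sufficiency).** *If $\mathcal N^\theta=g_0$ and $\eta=1$, then $\theta$ is a local minimum point with $L(\theta)=\frac4{75}$.*

*Proof of Lemma 5.2.* At $\theta$ we have $A=\frac75$ and $B=C=E=0$, so (2.3) gives $L(\theta)=\frac4{75}$. Since $\eta=1$ and the slopes have a positive sum, one slope, say $s_1$, is positive and all others are negative.

Consider any parameter so close to $\theta$ that these signs persist and $1<A<\frac53$. The derivative of its realization is

$$
3\sum_{i=1}^hs_i(x-q_i)^2 .
$$

This quadratic has a positive leading coefficient and is non-positive at $x=q_1$. It therefore has a real zero, which means $\Delta\ge0$. By (2.3), the loss at this parameter satisfies

$$
L-\tfrac4{75}\ \ge\ \tfrac45\Delta+2(A-1)C .
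$$

If $C\ge0$, both terms on the right are non-negative. If $C<0$, then $\Delta\ge A|C|$, so the right side is at least $(2-\frac65A)|C|\ge0$. ∎

### 5.3 Completion of the classification

*Proof of Theorem 1.2.* By Lemma 2.2 we may work in Setting 2.1. Item 1 is contained in Lemma 2.3.

In item 2, (a) implies (c) by item 3 of Theorem 1.1, and (c) clearly implies (b). By Lemma 4.1, a critical point with two distinct pivots has loss zero, so (b) implies (a).

Since $\inf L=0$, the non-global local minimum points are exactly the local minimum points of positive loss. Lemmas 5.1 and 5.2 therefore give item 3.

There are no local maxima, and every zero of $L$ is a minimum point. Hence the saddle points are the points listed in Proposition 4.3, with those of item 3 removed. This is item 4. ∎
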